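# Limits of the Fisher Information Inequality for Convolution Powers on Unimodular Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

On Euclidean space, Stam's inequality gives $J(f^{*n})\le J(f)/n$ for the Fisher information of convolution powers. We determine how much of this survives on a connected unimodular Lie group of dimension $d$.

If the commutator subgroup is not relatively compact, as for the rigid-body motion groups, then for every sequence $a_n\to0$ in $(0,1)$ some smooth density with finite Fisher information satisfies $J(f^{*n})\ge a_nJ(f)$ for all $n$. On these groups Chirikjian's monotonicity inequality is therefore best possible, and his Stam inequality for commuting densities is false.

On groups of polynomial growth, a bounded score restores the rate $(\log n)^{4d+1}/n$, with no moment condition. Logarithms are necessary: the worst case for uniformly bounded scores has order $(\log n)/n$ on the Heisenberg group, and no single power of $\log n$ works for all nilpotent groups. The same proof shows that, under polynomial growth, the powers of any spread-out measure become translation invariant in total variation at the rate $n^{-1/2+o(1)}$ or faster.

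## 1 Introduction

Stam's inequality [15] is one of the oldest statements that adding independent noise destroys information. Chirikjian [5] carried Fisher information over to probability density functions (pdfs) on unimodular Lie groups. His Theorems 4.2 and 4.3 show that $J(f^{*n})$ does not increase with $n$. In his Theorem 4.4 he proposed Stam's inequality for pdfs that commute under convolution, such as a pdf and one of its powers. This would give $J(f^{*n})\le J(f)/n$.

We refer to the June 2009 version of [5], and to the inequality derived in that proof,
$$J(\rho_1*\rho_2)\le\beta^2J(\rho_1)+(1-\beta)^2J(\rho_2).$$
Its reciprocal form is printed there with the sign reversed. The derivation adds two conditional expectations that belong to different joint laws, one for each order of multiplication.

The purpose of this paper is to find the true behavior of $J(f^{*n})$. For connected unimodular groups it is as follows.

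| Group | $J(f)<\infty$ | Bounded score |
|---|---|---|
| $[G,G]$ relatively compact, e.g. $SO(3)$ | $O(1/n)$ | $O(1/n)$ |
| Other groups of polynomial growth, e.g. $SE(2)$, $SE(3)$, $H(1)$ | tends to $0$, but can be arbitrarily slow | $O((\log n)^{4d+1}/n)$ |
| Exponential growth, e.g. $SL(2,\mathbb R)$ | need not tend to $0$ | need not tend to $0$ |

The constants may depend on $f$. The middle row, proved in Theorems 4.3 and 5.5, is the main result. The other rows follow from classical arguments.

A Stam inequality on finite groups is given in [9], but the closest earlier work concerns bounded harmonic functions. Call a measure *spread out* if one of its powers is not singular. Azencott [2] and Guivarc'h [10] showed that a connected Lie group has polynomial growth exactly when all spread-out measures on it have only constant bounded harmonic functions. Bénard and Frisch [4] recently settled the corresponding question for arbitrary adapted measures, and found that the property can fail on nilpotent groups.

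Those results are qualitative. Quantitative estimates are known under assumptions of compact support or finite moments [1, 3, 11]; see also [6]. To our knowledge, no rate was known for arbitrary tails on general Lie groups of polynomial growth. Theorem 5.6 provides one.

Several ideas are borrowed. Building a measure inductively from rare, very long jumps, and tracking record jumps, are familiar from [4, 8, 14]. Bounding translation distances by the information retained about the first step goes back to [7, 14]. The integration by parts in Theorem 5.3 is that of Malliavin calculus, and Theorem 5.6 uses Doeblin's splitting.

Section 2 reviews the standard facts that are needed. Section 3 works out two nilpotent examples. Section 4 proves the general lower bound, and Section 5 the upper bounds. Section 6 treats the first and last rows of the table.

## 2 A Brief Review of Fisher Information and Growth

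Throughout, $G$ is a connected unimodular Lie group of dimension $d$. Its Lie algebra $\mathfrak g$ has a fixed inner product with unit ball $B$, and $|g|$ is the distance from $g$ to the identity in the associated right-invariant metric. Write $g\mu$ for the left translate of a measure and $\|\cdot\|$ for the total variation ($L^1$) norm. Products of independent steps are denoted $Z_n=X_1\cdots X_n$.

### 2.1 Scores and Fisher Information

Let $D_u\varphi(g)=\frac{d}{dt}\varphi(\exp(tu)g)|_{t=0}$. The *score* $s:G\to\mathfrak g$ of a pdf $f$ is defined weakly by $D_uf=-\langle s,u\rangle f$, and
$$J(f)=\int_G|s|^2f\,dg .$$
If there is no score, $J(f)=\infty$. In the notation of [5], $J=\operatorname{tr}F^l$. Changing the inner product gives $\operatorname{tr}[F^lP]$ for any $P>0$, and inversion exchanges $F^l$ and $F^r$.

The following facts hold as in Euclidean space.

**(F1)** Right translation preserves scores, and the score of a mixture is the conditional expectation of the component scores. Hence $J$ is convex, $J(f*\nu)\le J(f)$, and $Z_n$ has score $\mathbb E[s(X_1)\mid Z_n]$.

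**(F2)** $J$ is lower semicontinuous in $L^1$. If $|u|=1$, and $\varphi$ is bounded, Borel, and has a bounded continuous derivative along the curves $t\mapsto\exp(tu)g$, then
$$J(f)\ge\int(2D_u\varphi-\varphi^2)f\,dg.$$

**(F3)** The Hellinger distance $\mathcal H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ decreases under maps and restrictions, and is vaguely lower semicontinuous. Moreover,
$$\mathcal H^2(gf,f)\le\tfrac14|g|^2J(f),\qquad \|gf-f\|\le|g|J(f)^{1/2}.$$

Finally, if a real random variable $A$ has finite positive variance, then approximating an affine function gives
$$\sup_{\varphi\in C_c^\infty(\mathbb R)}\mathbb E[2\varphi'(A)-\varphi(A)^2]\ge1/\operatorname{Var}A.\tag{1}$$

### 2.2 Volume Growth

The group $G$ has polynomial growth if every $\operatorname{ad}u$ has purely imaginary spectrum, and exponential growth otherwise [10, 13].

If $G$ is amenable, and in particular if it has polynomial growth, its Levi factor is compact. It then acts on each composition factor of $\mathfrak g$ by similarities $\chi(g)O(g)$, where $\chi>0$ and $O(g)$ is orthogonal for a suitable inner product. Polynomial growth means that every $\chi$ equals $1$. In that case the block triangular form gives $\|\operatorname{Ad}g\|\le C(1+|g|)^C$.

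The nilradical $\mathfrak n$ contains $[\mathfrak g,\operatorname{rad}\mathfrak g]$. Hence an amenable $G$ acts boundedly on $\mathfrak g/\mathfrak n$.

## 3 Two Nilpotent Examples

For $2\le p\le\infty$, define the worst case
$$\Phi_p(n)=\sup\{J(f^{*n}):\ \|s\|_{L^p(f)}\le2\}.$$
In this section the $\xi_i$ are independent with pdf proportional to $e^{-|g|}$. By (F1), $\xi_i\gamma_i$ has score at most $1$ whenever $\gamma_i$ is independent of $\xi_i$.

### 3.1 The Heisenberg Group

Write $H(1)$ as $\mathbb R^3$, with the standard inner product and the product
$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+xy').$$

**Theorem 3.1:** On $H(1)$ there are $c,C>0$ such that, for $n\ge2$ and $2\le p<\infty$,
$$\Phi_p(n)\ge c\,n^{-1+2/p},\qquad c\,\frac{\log n}{n}\le\Phi_\infty(n)\le C\,\frac{\log n}{n}.$$

**Proof:** Let $u=(1,0,0)$ and $T=z/y$. Then $D_uT=1$ and $D_uy=0$. Write $\xi_i=(a_i,b_i,c_i)$, $A_j=a_1+\dots+a_j$ and $v=\operatorname{Var}a_1$. Take $X_i=\xi_i\cdot(q,R_i,qR_i)$. Up to terms not involving the $R_j$, the product $Z_n$ has
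$$y=\sum_jR_j,\qquad z=\sum_jR_j(jq+A_j).$$

*Lower bound for $p=\infty$.* Let $R_i=\Lambda^{U_i}$, with the $U_i$ independent and uniform on $[0,1]$. As $\Lambda\to\infty$, $T\to kq+A_k$, where the position $k$ of the largest $U_i$ is uniform. Apply (F2) to $\sum_k\varphi_k(T-kq)$, and let $\Lambda\to\infty$ and then $q\to\infty$. By (1),
$$\Phi_\infty(n)\ge\frac1n\sum_{k\le n}\frac1{kv}.$$

*Lower bound for $p<\infty$.* Make each step special with probability $1/n$, independently. An ordinary step has $R_i=0$. A special step has $R_i=\Lambda$, and its noise is transformed by the automorphism $(a,b,c)\mapsto(\sigma a,b,\sigma c)$, where $\sigma=n^{-1/p}$. Then $\mathbb E|s|^p\le1+\sigma^{-p}/n=2$.

Apply (F2) to $\varphi(T-q)1_{\{y>\Lambda/2\}}$ and take the same limits. Only the event that step $1$ alone is special contributes. Its probability is at least $1/(en)$, so $\Phi_p(n)\ge1/(en\sigma^2v)$.

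*Upper bound.* Let $|s|\le2$, $X_i=(x_i,y_i,z_i)$ and $p_i=y_1+\dots+y_i$. Let $\alpha\in\mathbb R^n$ be the shortest vector with
$$\sum\alpha_i=1,\qquad\sum\alpha_ip_{i-1}=0.$$
Since $p_0=0$, we have $|\alpha|\le1$. Shifting each $X_i$ on the left by $\exp(t\alpha_iu)$ shifts $Z_n$ by $\exp(tu)$ and leaves $\alpha$ unchanged. So the $u$-component of the score of $Z_n$ is $\mathbb E[\sum\alpha_i\langle s(X_i),u\rangle\mid Z_n]$. Given the $y_i$, the summands are independent and centered. This component therefore has mean square at most $4\mathbb E|\alpha|^2$.

Fix $k\le n$ and put $w=\frac1k\sum_{0\le i<k}p_i$. The remaining indices contain $m=\lfloor(n-k)/2k\rfloor$ disjoint blocks of length $2k$. For block $b$, with center $j$, put
$$d_b=\frac1k\sum_{0\le i<k}(p_{j+i}-p_{j-i}).$$
The variables $w,d_1,\dots,d_m$ are independent, and each $d_b$ is a sum of two independent copies of $w$. The identity $2w_1=(w_1+w_2)+(w_1+w_3)-(w_2+w_3)$ and exchangeability give
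$$\mathbb P\big(|w|>\tfrac32\max_b|d_b|\big)\le\frac3{m+1}\le\frac{9k}n.$$
Outside this event, canceling $w$ by a multiple of one $d_b$ shows that $|\alpha|^2\le6/k$. Summing these tail bounds gives $\mathbb E|\alpha|^2\le C(\log n)/n$.

The direction $(0,1,0)$ is handled in the same way, using the $x_i$. For $(0,0,1)$ take $\alpha_i=1/n$. ∎

### 3.2 Higher Powers of the Logarithm

**Theorem 3.2:** For each $m\ge1$ there is a nilpotent Lie group of dimension $2^m+4$ on which $\Phi_\infty(n)\ge c_m(\log n)^m/n$ for all large $n$, with $c_m>0$.

**Proof:** Let $\mathcal P$ be the space of real polynomials of degree less than $D=2^m$. For $\lambda\in\mathcal P^*$ put $(\tau_y\lambda)(Q)=\lambda(Q(\cdot+y))$. Let $F=\mathcal P^*\times\mathbb R$ with product $(\lambda,y)(\lambda',y')=(\lambda+\tau_y\lambda',y+y')$, and let $G=F\times H(1)$. Let $u\in\mathcal P^*$ be evaluation at $0$, taken to be a unit vector.

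Let the $U_i$ be independent and uniform on $\{1,\dots,N\}$, and put
$$R_i=\Lambda^{D^{U_i}},\qquad r_i=(n+1)^{U_i},\qquad X_i=\xi_i\cdot\big((0,R_i),(\Lambda,\Lambda r_i,\Lambda^2r_i)\big).$$
Let $(\lambda_i,b_i)$ be the $F$-part of $\xi_i$, and put $p_i=\sum_{j\le i}(b_j+R_j)$. The coordinates $\lambda$ and $z$ of $Z_n$ satisfy
$$\lambda(Q)=\sum_i\lambda_i\big(Q(\cdot+p_{i-1})\big),\qquad z/\Lambda^2\to\sum_jjr_j\quad(\Lambda\to\infty).$$
Suppose the $U_i$ are distinct. The digits of the last integer in base $n+1$ then determine $(U_1,\dots,U_n)$.

Set $k_0=n+1$, and let $k_l$ be the position of the largest $U_i$ with $i<k_{l-1}$. When $k_1,\dots,k_m$ all exist, define
$$Q(x)=\prod_{l=1}^m(1-x/R_{k_l})^{e_l}\in\mathcal P,\qquad e_l=2^{m-l}.$$
For $i\le k_m$ we have $Q(\cdot+p_{i-1})\to1$.

For $k_l<i\le k_{l-1}$ we have $p_{i-1}=R+O(R^{1/D})$, where $R=R_{k_l}$. In $Q(\cdot+p_{i-1})$, the factors before the $l$-th tend to $1$. The $l$-th has coefficients $O(R^{e_l/D-e_l})$, and the product of the later ones has coefficients $O(R^{e_l-1})$. Hence $Q(\cdot+p_{i-1})\to0$. It follows that $\lambda(Q)\to\sum_{i\le k_m}\lambda_i(1)$.

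Define a test function by reading a sequence of distinct $U_i$ from the integer nearest $z/\Lambda^2$ and returning $\varphi_{k_m}(\lambda(Q))$. Return $0$ if this is undefined. Since $D_uz=0$ and $D_u\lambda(Q)=Q(0)=1$, (F2) applies.

Let $\Lambda\to\infty$, and then $N\to\infty$ to remove ties. By (1), $\Phi_\infty(n)\ge c\,\mathbb E[1/k_m]$, with $1/k_m=0$ when $k_m$ is undefined. Each $k_l$ is uniform below $k_{l-1}$, so
$$\mathbb E\frac1{k_m}\ge\frac1n\sum_{n\ge k_1>\dots>k_m\ge1}\frac1{k_1\cdots k_m}\sim\frac{(\log n)^m}{m!\,n}.\qquad∎$$

## 4 Convolution Can Decrease Fisher Information Arbitrarily Slowly

In both examples, a long jump protects part of the noise that precedes it from all later steps. This section shows that such jumps exist whenever $[G,G]$ is not relatively compact.

### 4.1 Jumps That Preserve a Coset

**Theorem 4.1:** Suppose $[G,G]$ is not relatively compact. Then there are a proper closed subgroup $H$ and a sequence $g_k\to\infty$ with this property: for every compact $K$, all limit points of sequences $x_k\in g_kKg_k^{-1}$ lie in $H$.

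**Proof:** Suppose first that $G$ has exponential growth. Choose $w$ such that $\operatorname{ad}w$ has an eigenvalue with negative real part. Split $\mathfrak g=V_-\oplus V_+$ into generalized eigenspaces with negative and with nonnegative real parts. Take $g_k=\exp(kw)$.

The block of $\operatorname{Ad}x_k$ from $V_+$ to $V_-$ tends to zero, so limit points lie in the stabilizer $H$ of $V_+$. This subgroup is proper, because $w\in V_+$ and $[w,V_-]=V_-$.

Now suppose $G$ has polynomial growth. The conclusion lifts from quotients, so we may divide by the largest compact connected normal subgroup. The new $G$ is still nonabelian. Its nilradical is closed and has no nontrivial torus, so it is simply connected.

The action on $\mathfrak n/[\mathfrak n,[\mathfrak n,\mathfrak n]]$ is nontrivial. Otherwise $\mathfrak n$ would be central, and hence equal to the radical. The compact Levi subgroup would then be normal and therefore trivial, making $G$ abelian.

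Put $\mathfrak m=[\mathfrak n,\mathfrak n]$ if $G$ acts nontrivially on $\mathfrak n/[\mathfrak n,\mathfrak n]$, and $\mathfrak m=[\mathfrak n,[\mathfrak n,\mathfrak n]]$ otherwise. Choose $v\in\mathfrak n$ whose class modulo $\mathfrak m$ has a proper stabilizer $H$, and let $g_k=\exp(kv)$. In both cases $v$ commutes with every $\operatorname{Ad}(x)v$ modulo $\mathfrak m$. Therefore
$$g_k^{-1}x_kg_kx_k^{-1}\equiv\exp\big(k(\operatorname{Ad}(x_k)v-v)\big)\pmod{\exp\mathfrak m}.$$
Along a subsequence with $x_k\to x$, the left side is bounded. This forces $x\in H$. ∎

### 4.2 The Lower Bound

**Theorem 4.2:** Suppose $[G,G]$ is not relatively compact. Let $\rho$ be a compactly supported pdf, and let $w>0$, $0<\varepsilon<1$ and $N\ge1$. There are arbitrarily small $p>0$ and pdfs $\beta\in C_c^\infty(G)$, supported outside any given compact set, such that
$$pJ(\beta)=w,\qquad J\big(((1-p)\rho+p\beta)^{*N}\big)>(1-\varepsilon)w.$$

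**Proof:** Take $H$ and $g_k$ from Theorem 4.1, and a unit vector $u$ orthogonal to the Lie algebra of $H$. Choose a smooth $\theta:G\to\mathbb R$ that is constant on cosets $xH$, with $\theta(e)=0$ and $d\theta_e=\langle\cdot,u\rangle$.

We can arrange that the zero set of $\theta$ is null. To do so, add a multiple of a smooth nonnegative function on $G/H$ that vanishes only at the base point. All but countably many multiples work.

Let $V\in\mathfrak g$ have independent coordinates in an orthonormal basis beginning with $u$, each with a density that is the square of a $C_c^\infty$ function. Let $I(V)$ be its Euclidean Fisher information. By stretching the coordinates other than $V_1$, and then taking $\delta>0$ small, arrange that
$$4\mathcal H^2(V_1,V_1+\delta)>(1-\varepsilon)\delta^2I(V).\tag{2}$$
Put $\xi=\exp(\sigma V)$. Exponential coordinates show that $\sigma^2J(\xi)\to I(V)$ as $\sigma\to0$. Let $p=w/J(\xi)$, and let $\beta$ be the law of $\xi g_k$.

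Let $K$ be a symmetric compact set containing all products of at most $N+1$ elements of $\operatorname{supp}\rho\cup\{|g|\le1\}$. Define the Borel function
$$T(z)=\sigma^{-1}\min\{\theta(x):x\in K,\ z\in xg_kK\},\qquad\min\emptyset=\infty.$$
If $xg_ky=x'g_ky'$ with $x,y,x',y'\in K$, then $x^{-1}x'\in K^2\cap g_kK^2g_k^{-1}$. By Theorem 4.1, every sufficiently large $k=k(\sigma)$ therefore gives
$$T=\infty\ \text{ on }K,\qquad |T(xg_ky)-\theta(x)/\sigma|\le\sigma\quad(x,y\in K).$$

For $t\in\{0,\delta\}$, let $\mu_t$ be $p^{-1}$ times the law of $T(\exp(t\sigma u)Z_N)$, restricted to $\mathbb R$. Let $\sigma\to0$, and separate cases according to which steps are drawn from $\beta$.

- If there are none, then $T=\infty$.
- The cases with two or more contribute mass at most $N^2p\to0$.
- If there is just one, at position $j\ge2$, then $\sigma T\to\theta(X_1\cdots X_{j-1})\ne0$ almost surely. Thus $|T|\to\infty$.
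- If there is just one, at position $1$, then $T\to V_1+t$.

Hence $\mu_t$ converges vaguely to the law of $V_1+t$. By (F3),
$$\mathcal H^2(\mu_0,\mu_\delta)\le\frac{\delta^2\sigma^2}{4p}J(Z_N).$$
Since $\sigma^2/p\to I(V)/w$, lower semicontinuity and (2) give $\liminf J(Z_N)>(1-\varepsilon)w$. ∎

**Theorem 4.3:** Suppose $[G,G]$ is not relatively compact. For every sequence $a_n\to0$ in $(0,1)$ there is a smooth pdf $f$ with $0<J(f)<\infty$ and
$$J(f^{*n})\ge a_nJ(f)\qquad\text{for all }n\ge1.$$

**Proof:** Choose $\varepsilon>0$ with $\kappa=(1-\varepsilon)/(1+2\varepsilon)\ge\max a_n$. Take a pdf $f_0\in C_c^\infty$ and a number $w_1$ with $J(f_0)\le\varepsilon w_1<\infty$. Put $w_k=2^{1-k}\varepsilon w_1$ for $k\ge2$. Choose $0=N_0<N_1<\cdots$ so that $a_n\le\kappa w_k/w_1$ for $n>N_{k-1}$.

Theorem 4.2 successively gives $f_k=(1-p_k)f_{k-1}+p_k\beta_k$, with the supports of the $\beta_k$ tending to infinity, and with
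$$p_kJ(\beta_k)=w_k,\qquad J(f_k^{*N_k})>(1-\varepsilon)w_k.$$
The last condition is open in $L^1$, by (F2). If the $p_k$ decrease fast enough, the $f_k$ therefore converge to a pdf $f$ that satisfies all these inequalities.

This $f$ is a locally finite sum of smooth functions. Convexity gives $J(f)\le(1+2\varepsilon)w_1$. For $N_{k-1}<n\le N_k$, monotonicity gives $J(f^{*n})\ge(1-\varepsilon)w_k\ge a_nJ(f)$. ∎

In particular, on these groups $\sup_fJ(f^{*n})/J(f)=1$ for every $n$, whereas Stam's inequality would give at most $1/n$.

## 5 Upper Bounds on Groups of Polynomial Growth

In this section $G$ has polynomial growth. Unless stated otherwise, constants $C$ depend only on $G$, its inner product, and the number $L$ below.

The basic estimate says that a product forgets the fine position of its first factor, even when coarse information $Y_i$ about every factor is revealed.

**Theorem 5.1:** Let $(X_i,Y_i)$ be i.i.d., with $X_i\in G$ and $Y_i$ in a standard Borel space, and write $Y=(Y_i)_{i\ge1}$. Let $(\tilde X_i)$ be a conditionally independent copy of $(X_i)$ given $Y$. Suppose
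$$\mathbb E\,J(\operatorname{law}(X_1\mid Y_1))\le L^2,\qquad\mathbb E|X_1\tilde X_1^{-1}|^2\le L^2.$$
Then for $n\ge2$,
$$\varepsilon_n:=\mathbb E\big\|\operatorname{law}(X_1\mid Z_n,Y)-\operatorname{law}(X_1\mid Y)\big\|^2\le C\,\frac{(\log n)^{4d+1}}n.$$

The proof cuts $[1,n]$ into polylogarithmically many intervals. In each of them, the later steps hide all but a polylogarithmic amount of information.

By Jensen's inequality, $\varepsilon_n$ is nonincreasing. We may therefore assume that $n$ is a large power of two. Put $\ell=\log n$. *Dyadic intervals* are those obtained from $[1,n]$ by repeated halving.

### 5.1 Few Steps Change the Available Motions

Shifting $X_i$ on the left with velocity $v$ shifts $Z_n$ with velocity $S_iv$, where $S_i=\operatorname{Ad}(X_1\cdots X_{i-1})$. For an interval $I$, define the Minkowski sum
$$E_I=\sum_{i\in I}S_iB.$$
An *$M$-skeleton* of $[a,b]$ is a subset $\mathcal T$ containing $b$ such that $E_{[i,b]}\subset ME_{[t,b]}$ for each $i\in[a,b]$, where $t$ is the first point of $\mathcal T$ with $t\ge i$.

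**Theorem 5.2:** Let the $X_i$ be i.i.d. with $J(X_1)\le L^2$. With probability at least $1-n^{-2}$, the interval $[1,n]$ has an $M$-skeleton with at most $C\ell^{3d}$ points, where $M=\exp(C\ell^d)$.

**Proof:** Fix a composition series of $\mathfrak g$. Let $V$ be the quotient of $\mathfrak g$ by one of its terms, and let $U\subset V$ be the next composition factor, with its invariant Euclidean norm. Regard $E_I$ as a subset of $V$. Put $K_I=E_I\cap U$, and let $\bar E_I$ be the image of $E_I$ in $V/U$.

*Step 1: nondegeneracy.* There is $\delta\ge1/C$ such that, for all unit $\lambda,v\in U$,
$$\mathbb P\big(|\langle\lambda,\operatorname{Ad}(X_1)v\rangle|\ge\delta\big)\ge\delta.\tag{3}$$
Indeed, by analyticity the span of $\operatorname{Ad}(G)|_U$ is spanned by at most $d^2$ operators $\operatorname{Ad}h_j$ with $L|h_j|\le1/(2d^2)$. Irreducibility and compactness give $\max_j|\langle\lambda,\operatorname{Ad}(h_j)w\rangle|\ge\delta_0>0$ for all unit $\lambda,w$. So for some $j$,
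$$\mathbb P\big(|\langle\lambda,\operatorname{Ad}(h_jX_1)v\rangle|\ge\delta_0\big)\ge d^{-2}.$$
By (F3), removing $h_j$ costs at most $1/(2d^2)$.

*Step 2: records.* We claim that the following holds with probability at least $1-n^{-2}$, simultaneously for all $V$ and all dyadic $I_0=[a,b]$. One can mark at most $C\ell^3$ dyadic subintervals of $I_0$ so that each unmarked $I$ satisfies
$$K_I\subset CK_{[c,b]},\tag{4}$$
where $c$ is the left endpoint of a marked interval to the right of $I$.

Consider the dyadic subintervals $I_j$ of one given length, with left endpoints $a_j$. The sets $S_{a_j}^{-1}K_{I_j}$ are i.i.d., and they do not involve the last step of any $I_j$. Measurably choose a longest vector $\rho_jv_j$ in each, with $|v_j|=1$. Break ties between the radii $\rho_j$ at random.

Mark $I_j$ if fewer than $q=\lceil C_0\ell\rceil$ later intervals have larger radius. Successive relative ranks of i.i.d. variables are independent and uniform. The marks are therefore independent, and their expected number is at most $q(1+\ell)$. By Chernoff's bound there are at most $C\ell^2$ of them, except with probability $n^{-5}$.

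Now condition on everything except the last steps of the $I_j$. For an unmarked $I$, take the $q$ later intervals of largest radius. They are marked, and their radii are at least that of $I$.

Reveal the last steps from left to right. By (3), for each fixed unit $\lambda$, the probability that $|\langle\lambda,S_{a_j}v_j\rangle|<\delta$ for all these $q$ intervals is at most $(1-\delta)^q$. Take a union bound over a $\delta/2$-net of the unit sphere. For large $C_0$, except with probability $n^{-5}$, the convex hull of the vectors $\pm S_{a_j}v_j$ contains the ball of radius $\delta/2$. This gives (4). A union bound over all choices proves the claim.

*Step 3: induction.* Work on the event of Step 2. Suppose that in $V/U$ every dyadic interval has an $M$-skeleton with at most $m$ points, where $M\ge2$. For the zero space one can take $m=1$ and $M=2$.

If $i\le j\le c\le c'$ and $\bar E_{[i,c]}\subset M\bar E_{[j,c]}$, then subtracting a lift gives
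$$E_{[i,c]}\subset ME_{[j,c]}+2MK_{[i,c]},\qquad K_{[i,c']}\subset MK_{[j,c']}+2MK_{[i,c]}.\tag{5}$$

Given $I_0=[a,b]$, let $\mathcal T$ consist of its skeleton in $V/U$, the left endpoints of all marked intervals, and the skeletons in $V/U$ of their left halves. Then $|\mathcal T|\le C\ell^3m$.

Fix $i\in I_0$, and let $t$ be the first point of $\mathcal T$ with $t\ge i$. Let $P_k$ be the dyadic interval of length $2^k$ containing $i$, with right endpoint $c_k$. We show by induction on $k$ that
$$K_{[i,c_k]}\subset C(3M)^kK_{[t,b]}.$$

- If $P_k$ is unmarked, this follows from (4), since there $c\ge t$.
- If $P_0$ is marked, then $t=i$.
- If $k\ge1$ and $i$ is in the right half of $P_k$, then $c_k=c_{k-1}$.
- Otherwise $P_k$ is marked and has left half $P_{k-1}$. Let $j\ge i$ be the next skeleton point of $P_{k-1}$. Then $j\ge t$, and the second inclusion in (5) applies with $c=c_{k-1}$ and $c'=c_k$.

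Also $\bar E_{[i,b]}\subset M\bar E_{[t,b]}$. By the first inclusion in (5), $\mathcal T$ is a $C(3M)^{1+\log_2n}$-skeleton in $V$. Thus each of the at most $d$ composition factors multiplies $m$ by at most $C\ell^3$, and $\log M$ by at most $C\ell$. ∎

### 5.2 Available Motions Give Approximate Invariance

**Theorem 5.3:** Let $X_1,\dots,X_m$ be independent, with $J(X_i)\le\Lambda^2$ and $\Lambda\ge1$. Let $F\subset\mathfrak g$ be a fixed symmetric convex body. There is a measure $\mu$ of mass at most $1$ such that
$$\mu\ge\mathbb P(Z_m\in\cdot\,,\ F\subset E_{[1,m]}),\qquad\|\exp(tu)\mu-\mu\|\le Cm^{3/2}\Lambda|t|\quad(u\in F).$$

**Proof:** Choose $e_1,\dots,e_d\in F$ with maximal determinant. Every element of $F$ then has coordinates in $[-1,1]$ in this basis. Put
$$\Gamma=\sum_iS_iS_i^T\ge\mathrm{Id},\qquad Q=\sum_j\langle e_j,\Gamma^{-1}e_j\rangle.$$
If $F\subset E_{[1,m]}$, then $Q\le dm$. Let $\chi$ be a smooth nonincreasing function of $Q$ that equals $1$ for $Q\le dm$ and $0$ for $Q\ge2dm$. Define $\mu(A)=\mathbb E[\chi1_A(Z_m)]$.

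Fix $j$ and put $a_i=S_i^T\Gamma^{-1}e_j$. Then $\sum S_ia_i=e_j$ and $|a_i|^2\le Q$. Let $(b_k)$ be an orthonormal basis of $\mathfrak g$, let $D_{ik}$ denote $D_{b_k}$ acting on $X_i$, and put $h_{ik}=\chi\langle a_i,b_k\rangle$. Thus $|h_{ik}|\le C\sqrt m$.

Let $f_i$ and $s_i$ be the pdf and score of $X_i$. For $\varphi\in C_c^\infty(G)$, integration by parts gives
$$\int D_{e_j}\varphi\,d\mu=\sum_{i,k}\mathbb E\Big[\varphi(Z_m)\big(h_{ik}\langle s_i,b_k\rangle-D_{ik}h_{ik}\big)\Big].\tag{6}$$

To bound the last term, replace $X_i$ by $\exp(tb_k)X_i$ and fix the other steps. Both $Q$ and $\langle a_i,b_k\rangle$ become ratios of polynomials of bounded degree in the entries of $e^{t\operatorname{ad}b_k}$, with denominator $\det\Gamma\ge1$. The numerators of their derivatives lie in a fixed finite-dimensional space of entire functions.

Nonzero members of such a space have a uniformly bounded number of zeros in $[0,1]$, by compactness and Hurwitz's theorem. So $[0,1]$ splits into at most $C$ intervals on which both functions are monotone. The variation of $h_{ik}$ on $[0,1]$ is therefore at most $C\sqrt m$.

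Averaging over $t$ and using the invariance of Haar measure gives
$$\mathbb E|D_{ik}h_{ik}|\le C\sqrt m\int_G\operatorname*{ess\,sup}_{0\le t\le1}f_i(\exp(tb_k)x)\,dx\le C\sqrt m\,(1+\|D_{b_k}f_i\|_1).$$
Hence (6) is at most $Cm^{3/2}\Lambda\|\varphi\|_\infty$ in absolute value. By linearity the same holds for all $u\in F$. Integrating along $\exp(tu)$ completes the proof. ∎

### 5.3 A Uniform Covering Estimate

**Theorem 5.4:** Let $N:G\to[0,\infty)$ satisfy $N(gh)\le N(g)+N(h)$ and $N(g^{-1})=N(g)$. Let $R\ge\max(2,k)$, and suppose that $g_1,\dots,g_k\in G$ satisfy
$$N(h)\le R|h|,\qquad N(g_i^{-1}hg_i)\le R|h|\qquad(h\in G).$$
Then there is a set $\mathcal W$ of at most $R^C$ points with the following property. Every product $w=\prod_{i=1}^kg_i^{-1}\xi_ig_i$ with all $|\xi_i|\le R$ satisfies $N(w_0^{-1}w)\le1/R$ for some $w_0\in\mathcal W$.

**Proof:** Fix $0<\delta\le1$. Call a quantity *polynomial* if it is at most $(CR/\delta)^C$.

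For $|h|\le CR^2$, the operator $\operatorname{Ad}h$ is a linear combination of operators $\operatorname{Ad}h'$ with $|h'|\le\delta$, whose coefficients have polynomial absolute sum. To see this, consider the analytic functions $u\mapsto\lambda(e^{\operatorname{ad}u})$, where $\lambda$ is a linear functional on the span of $\operatorname{Ad}G$. Their Taylor polynomials of some fixed order determine $\lambda$. Thus $\sup_{|h'|\le\delta}|\lambda(\operatorname{Ad}h')|\ge\delta^C|\lambda|/C$. The assertion follows by duality and the bound on $\|\operatorname{Ad}h\|$.

For $v\in B$, write $\operatorname{Ad}(g_i)^{-1}v=v'+v''$ with $v'\perp\mathfrak n$ and $v''\in\mathfrak n$. Then $|v'|\le C$, by Section 2.2. Since $N$ is continuous, the Lie product formula gives $N(\exp tv'')\le CR|t|$.

Let $A$ be the set of all vectors $\operatorname{Ad}(h')v''$ with $|h'|\le\delta$. Choose a basis $(a_j)$ of its span from $A$, with maximal volume. Elements of $A$ have coordinates in $[-1,1]$ in this basis, and
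$$N(\exp ta_j)\le CR\delta\qquad(|t|\le\delta).\tag{7}$$

The product $w$ is the endpoint of a path $w(t)$, $0\le t\le R^2$, that starts at $e$ and has $w^{-1}\dot w=v'(t)+v''(t)$. Solve $h^{-1}\dot h=v'$ with $h(0)=e$. Then $|h(t)|\le CR^2$. By polynomial growth, the endpoint of $h$ can be written as $h_0h_1$, where $|h_1|\le\delta$ and $h_0$ belongs to a fixed set of polynomial size.

The path $y(t)=h_0^{-1}w(t)h(t)^{-1}h_0$ satisfies
$$y^{-1}\dot y=\operatorname{Ad}(h_0^{-1}h(t))\,v''(t).$$
This vector has polynomial coordinates in the basis $(a_j)$. Lift the path to the free nilpotent Lie group of step $d$ on generators $\hat a_j\mapsto a_j$. The lift ends in a Carnot–Carathéodory ball of polynomial radius.

In that group, products of a bounded number of factors $\exp(t\hat a_j)$ with $|t|\le1$ fill a neighborhood of the identity. By dilation and volume comparison, the ball is covered by polynomially many left translates of the set of such products with $|t|\le\delta$.

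By (7), the endpoint of $y$ is thus $y_0y_1$, with polynomially many possibilities for $y_0$ and with $N(y_1)\le CR\delta$. Therefore $w=(h_0y_0)(y_1h_1)$ and $N(y_1h_1)\le CR\delta$. Take $\delta=1/(CR^2)$. ∎

### 5.4 Proof of Theorem 5.1

Let $P_{i,z}$ be the law of $X_i$ given $Y$ and $X_i\cdots X_n=z$. Let $Q_i$ be its law given $Y$. Using jointly measurable versions, put
$$\psi_i(x,z)=\log\frac{2\,dP_{i,z}}{d(P_{i,z}+Q_i)}(x)\le\log2,\qquad\Delta_i=\psi_i(X_i,X_i\cdots X_n).$$
Since $2pq/(p+q)\le(p+q)/2$, we have $\int e^{\psi_i(x,z)}Q_i(dx)\le1$ for every $z$. Pinsker's inequality gives $\mathbb E\Delta_i\ge\varepsilon_{n-i+1}/8\ge\varepsilon_n/8$. It is therefore enough to show that
$$\mathbb E\sum_{i=1}^n\Delta_i\le C\ell^{4d+1}.\tag{8}$$

*Few intervals are bad.* By convexity $J(X_1)\le L^2$, so Theorem 5.2 applies and provides $M$. For a dyadic $I=[a,b]$ and $i\in I$, put $g_i=\tilde X_i\cdots\tilde X_b$. Call $I$ *good* if
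$$\sum_{i\in I}\operatorname{Ad}(g_i)^{-1}B\ \subset\ M\sum_{b<i\le n}\operatorname{Ad}(X_{b+1}\cdots X_{i-1})B,$$
and *bad* otherwise.

The variables $\tilde X_a,\dots,\tilde X_b,X_{b+1},\dots,X_n$ are i.i.d. Hence the probability that $I$ is good equals the probability that $E_I\subset ME_{(b,n]}$. This inclusion holds whenever $I$ misses an $M$-skeleton of $[1,n]$. Each point lies in $1+\log_2n$ dyadic intervals, so the expected number of bad intervals is at most $C\ell^{3d+1}$.

*Good intervals carry little information.* Put $\xi_i=X_i\tilde X_i^{-1}$. Let $\Omega$ be the event that $J(Q_i)\le n^4$ and $|\xi_i|\le n^2$ for all $i\le n$. Markov's inequality gives $\mathbb P(\Omega^c)\le2L^2n^{-3}$.

Fix $I=[a,b]$ with $b<n$; intervals with $b=n$ are always bad. Condition on $Y$ and $\tilde X$, with all $J(Q_i)\le n^4$. Apply Theorem 5.3 to $X_{b+1},\dots,X_n$ and
$$F=\frac1{M+1}\Big(B+\sum_{i\in I}\operatorname{Ad}(g_i)^{-1}B\Big).$$
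The resulting $\mu$ dominates the law of $X_{b+1}\cdots X_n$ restricted to the event that $I$ is good. Theorem 5.4 applies to $N(g)=\|g\mu-\mu\|$ with $R=CMn^4$. On $\Omega$,
$$X_a\cdots X_b=g_a\prod_{i\in I}g_i^{-1}\xi_ig_i,\qquad|\xi_i|\le R.$$
So $(X_a\cdots X_b)\mu$ is within $1/R$ of one of the at most $R^C$ fixed measures $g_aw_0\mu$, $w_0\in\mathcal W$.

Now $\sum_{i\in I}\Delta_i=\Psi(X_a\cdots X_n)$, where
$$\Psi(z)=\sum_{i\in I}\psi_i\big(X_i,(X_a\cdots X_{i-1})^{-1}z\big).$$
For fixed $z$, integrating out $X_b,X_{b-1},\dots,X_a$ in that order shows that $e^{\Psi(z)}$ has conditional mean at most $1$. Under our conditioning, the steps in $I$ are independent of the later steps, and only the later steps decide whether $I$ is good. Consequently,
$$\mathbb P\Big(\Omega,\ I\text{ good},\ \sum_{i\in I}\Delta_i>y\ \Big|\ Y,\tilde X\Big)\le\frac1R+\sum_{w_0\in\mathcal W}\int\mathbb P(\Psi(z)>y\mid Y)\,(g_aw_0\mu)(dz)\le\frac1R+R^Ce^{-y}.$$
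Take $y=(C+1)\log R=O(\ell^d)$. A union bound shows that, except with probability $Cn^{-2}$, every good interval has $\sum_{i\in I}\Delta_i\le y$.

*Summation.* Starting from $[1,n]$, keep halving bad intervals until each piece is good or a single point. The number of pieces is at most one more than the number of bad intervals. Outside the exceptional event, each piece contributes at most $C\ell^d$. On the exceptional event, the whole sum is at most $n\log2$. This proves (8). ∎

### 5.5 Consequences for Fisher Information and Total Variation

**Theorem 5.5:** Let $G$ have polynomial growth, and let $J(f)\le L^2$. For all $T\ge1$ and $n\ge2$,
$$J(f^{*n})\le CT^2\,\frac{(\log n)^{4d+1}}n+2\int_{|s|>T}|s|^2f\,dg.$$
In particular $J(f^{*n})\to0$, and
$$\Phi_p(n)\le Cn^{-1+2/p}(\log n)^{4d+1}\qquad(2\le p\le\infty).$$

**Proof:** Let the $\eta_i$ be i.i.d. and independent of the steps, with pdf proportional to $e^{-|g|}$ and score $r$. Then $|r|\le1$ and $\mathbb Er(\eta_1)=0$. Put $Y_i=\eta_i^{-1}X_i$.

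Given $Y$, the step $X_1$ has score $\zeta=s(X_1)+r(X_1Y_1^{-1})$, so $\mathbb E[\zeta\mid Y]=0$. Also $X_1\tilde X_1^{-1}=\eta_1\tilde\eta_1^{-1}$, where $\tilde\eta_1$ has the same law as $\eta_1$. Thus Theorem 5.1 applies, with a larger $L$.

The score of $Z_n$ is $\mathbb E[\zeta\mid Z_n]$. Split $\zeta$ into $s1_{\{|s|>T\}}$ and a remainder bounded by $T+1$. This gives
$$J(f^{*n})^{1/2}\le\big\|\mathbb E[\zeta\mid Z_n,Y]-\mathbb E[\zeta\mid Y]\big\|_{L^2}\le(T+1)\varepsilon_n^{1/2}+\|s1_{\{|s|>T\}}\|_{L^2(f)}.$$
For the last two assertions, take $T=n^{1/4}$ and $T=2n^{1/p}$ respectively. ∎

By Theorem 3.1, the power of $n$ is optimal for this class of groups, for every $p$. By Theorem 3.2, the power of the logarithm must depend on the group when $p=\infty$.

Total variation behaves differently from Fisher information, since it needs no condition on a score.

**Theorem 5.6:** Let $G$ have polynomial growth, and let $\mu$ be any spread-out probability measure on $G$. There is a constant $C_\mu$ such that, for all $g\in G$ and $n\ge2$,
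$$\|g\mu^{*n}-\mu^{*n}\|\le C_\mu(1+|g|)\,\frac{(\log n)^{2d+1/2}}{\sqrt n}.$$

**Proof:** The left side is nonincreasing in $n$, so $\mu$ may be replaced by one of its powers. Some power dominates a nonzero continuous nonnegative function. We may therefore assume that
$$\mu=\theta\operatorname{law}(\xi x)+(1-\theta)\nu,$$
where $0<\theta<1$, $x\in G$ is fixed, and $\xi$ has a $C_c^\infty$ density with finite Fisher information.

Group the steps of the walk as $g_0\xi_1g_1\xi_2g_2\cdots$. For $j\ge1$, the element $g_j$ is $x$ times the following run of $\nu$-steps. Then $xg_0,g_1,g_2,\dots$ are i.i.d., jointly with the run lengths. Apply Theorem 5.1 to $X_j=\xi_jg_j$, with $Y_j$ consisting of $g_j$ and its run length.

Let $\lambda_Y$ be the conditional law of $g_1\xi_2g_2\cdots\xi_mg_m$, and put $N(h)=\mathbb E\|h\lambda_Y-\lambda_Y\|$. Given $Y$, the distance between the joint law of $(X_1,Z_m)$ and the product of its marginals can be computed by conditioning on either variable. Hence
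$$\mathbb E\|\xi_1\lambda_Y-\operatorname{law}(Z_m\mid Y)\|\le\varepsilon_m^{1/2}.$$
It follows that $\mathbb EN(\tilde\xi^{-1}\xi)\le2\varepsilon_m^{1/2}$, where $\tilde\xi$ is an independent copy of $\xi$.

The density of $\tilde\xi^{-1}\xi$ is bounded below near $e$. Averaging $N(h)\le N(hk)+N(k)$ over small $k$ gives $N(h)\le C_\mu\varepsilon_m^{1/2}$ near $e$. By subadditivity, $N(h)\le C_\mu(1+|h|)\varepsilon_m^{1/2}$ everywhere.

Take $m=\lfloor\theta n/2\rfloor$. Except with exponentially small probability, the first $m$ runs end before time $n$. So, up to an exponentially small error, $x\mu^{*n}=\mathbb E[\lambda_Y*\rho_Y]$ for some probability measures $\rho_Y$. Therefore
$$\|g\mu^{*n}-\mu^{*n}\|\le N(xgx^{-1})+C_\mu e^{-n/C_\mu}.\qquad∎$$

A Gaussian on $\mathbb R$ shows that the power $n^{-1/2}$ cannot be improved in general.

## 6 The Remaining Groups

**Theorem 6.1:** If $[G,G]$ is relatively compact and $J(f)<\infty$, then $J(f^{*n})=O(1/n)$.

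**Proof:** The closure $W$ of $[G,G]$ is compact and connected. The connected group $G$ acts on it by inner automorphisms of $W$ [12]. So $W$ has arbitrarily small $G$-invariant identity neighborhoods $O$, and each satisfies $O^m=W$ for large $m$.

The function $f*f$ is bounded below on a neighborhood of some $xO$. Thus $f^{*2m}$ is bounded below on a neighborhood of $(xO)^m=x^mW$, and so has a nonzero $W$-invariant component. Consequently $f^{*n}=(1-t_n)\nu_n+t_n\nu_n'$, where the probability measure $\nu_n$ is $W$-invariant and $t_n\to0$ exponentially.

Let $\omega$ be the Haar probability measure of $W$. By (F1),
$$J(f^{*2n})\le J(f^{*n}*\omega)+t_nJ(f).$$
The first term is the Fisher information of a convolution power on the abelian group $G/W$. Stam's inequality bounds it by $J(f)/n$. ∎

The last theorem is the classical boundary argument [2, 10], carried out for a pdf with bounded score.

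**Theorem 6.2:** If $G$ has exponential growth, some pdf with bounded score has $\inf_nJ(f^{*n})>0$.

**Proof:** Take $f(g)\propto e^{-A|gg_0^{-1}|}$, with $A$ large enough that $\mathbb E|X_1|<\infty$. If $J(f^{*n})\to0$, then $\|gf^{*n}-f^{*n}\|\to0$ locally uniformly in $g$. This implies that $G$ is amenable, and that every probability measure $\nu$ on a $G$-space with $f*\nu=\nu$ is invariant. It remains to find, for amenable $G$, a choice of $g_0$ and such a $\nu$ that is not invariant.

Let $\mathfrak a/\mathfrak b$ be the highest composition factor of $\mathfrak g$ with $\chi\ne1$. It is abelian, since a simple factor preserves its Killing form. The group acts by conjugation on the affine space of linear sections $\mathfrak g/\mathfrak a\to\mathfrak g/\mathfrak b$. The linear part of this action has norm at most $C\chi(g)(1+|g|)^C$.

Choose $g_0$ so that $\mathbb E\log\chi(X_1)<0$. For a fixed section $\vartheta$,
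$$|Z_{n+1}\vartheta-Z_n\vartheta|\le C\chi(Z_n)(1+|Z_n|)^Ce^{C|X_{n+1}|}.$$
By the strong law, this is almost surely summable. The law $\nu$ of $\lim Z_n\vartheta$ satisfies $f*\nu=\nu$. However, each $\exp v$ with $v\in\mathfrak a$ acts by a translation, and some of these translations are nonzero because $[\mathfrak g,\mathfrak a]\not\subset\mathfrak b$. So $\nu$ is not invariant. ∎

## 7 Conclusions

On a connected unimodular Lie group, the Euclidean rate $O(1/n)$ holds for all pdfs of finite Fisher information exactly when the commutator subgroup is relatively compact. On every other such group, the monotonicity proved in [5] cannot be improved by any constant factor, even for convolution powers.

Under polynomial growth, a failure of the rate $1/n$ by more than logarithms requires an unbounded score, however heavy the tails of the steps. For uniformly bounded scores, the exact order was found on the Heisenberg group. The best power of the logarithm on a general group of polynomial growth, including $SE(3)$, remains open.
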